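# A Short Analysis of PPSZ with Subset Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

In the subset advice model, a satisfiability algorithm is shown each bit of a fixed solution independently with probability $\epsilon$. Attias, Gao and Reyzin [AGR25] bounded the running time of PPSZ in this model. The base of the exponent drops by an explicit factor $2^{-\epsilon_k}$, and the time is sub-exponential once $\epsilon\ge\frac{k-2}{k-1}$. Their proof adapts the critical clause tree lemmas of Paturi, Pudlák, Saks and Zane.

We give a short proof that assumes nothing about PPSZ. One induction on unsatisfiable formulas replaces the trees and their cuts, and the advice only changes the lower limit of an integral. Like the original, the proof works with a unique satisfying assignment. We also show that this assumption cannot be dropped: the extension to arbitrary formulas asserted in [AGR25] is false for their algorithm, for every $k\ge3$.

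## 1 Introduction

The $k$-SAT problem asks whether a CNF formula with at most $k$ literals per clause is satisfiable. The PPSZ algorithm [PPSZ05] approaches it by visiting the variables in random order. It deduces a value when a few clauses determine it, and tosses a coin otherwise. Its running time is therefore controlled by the probability that a value can be deduced.

Learning-augmented algorithms receive a prediction about the solution along with the input. For PPSZ, revealing part of the solution helps twice: the revealed variables need no coin, and the others become easier to deduce. The main theorem of [AGR25] quantifies the combined gain. This paper gives a simpler proof of that theorem.

### 1.1 Problem Formulation

Fix $k\ge3$, and let $\phi$ be a $k$-CNF formula on $x_1,\dots,x_n$. For a partial assignment $\sigma$, we obtain $\phi|_\sigma$ by deleting satisfied clauses and falsified literals. Empty clauses are kept. We write $\log$ for the logarithm to base 2.

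**Definition 1.1 (Unique-$k$-SAT).** Decide whether $\phi$ is satisfiable, under the promise that it has at most one satisfying assignment.

**Definition 1.2 (Subset Advice).** Fix a satisfying assignment $x^*$. A set $S$ is drawn once, containing each variable independently with probability $\epsilon$. The algorithm receives $S$ and the values of $x^*$ on $S$. If $\phi$ is unsatisfiable, the advice may be arbitrary.

### 1.2 Our Contributions

Sections 2.1 and 2.2 prove Theorem 2.2 of [AGR25], with the same algorithm, constants and range of $\epsilon$. Two observations make the proof short.

1. The class of unsatisfiable formulas with at most $k-1$ negative literals per clause is closed under setting a variable to 0. Once the forcing bound is stated for this whole class, it follows by an induction that examines a single clause.
2. Advice is the beginning of the random order. If variables arrive at uniform times in $[0,1]$, we can take $S$ to be those arriving before time $\epsilon$.

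We use only the inequalities of Jensen, Harris and McDiarmid. The last one supplies a step omitted in [AGR25]: all repetitions share the same advice, so a bound on average over $S$ does not by itself give success with high probability.

The analysis in [AGR25, Section 2] assumes uniqueness, and cites [Her14, SS17] for an extension to all formulas. Section 2.3 gives an unconditional counterexample to that extension. We therefore make the assumption explicit in the theorem.

**Comparison to prior work.** The existing proof has four stages:

- construct a labelled critical clause tree and establish its invariants;
- show that a cut in the tree forces the variable at its root;
- compare the probability of a cut with that in an infinite tree;
- introduce a second recursion for the advice, and reduce it to the first by a substitution.

The first three come from [PPSZ05]. A recent account is Observation 3.1 and Lemmas 3.2 and 3.11 of [Sch24]. The fourth is in [AGR25]. Lemma 2.1 below replaces the first three stages, and the fourth is no longer needed.

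The underlying ideas remain those of [PPSZ05]: arrival times, Jensen's inequality, positive correlation and the fixed-point equation. Unrolling our induction would recover their tree. The simplification lies in an induction hypothesis that lets us avoid constructing it or proving anything about it.

### 1.3 Related Work

**Learning-Augmented Algorithms.** Ghoshal, Makarychev and Makarychev [GMM25] study subset advice for approximating constraint satisfaction problems. Belova, Dementiev and Sagunov [BDS26] use noisy predictions to speed up exact algorithms for subset problems.

**SAT.** PPSZ refines the PPZ algorithm [PPZ97]. The inference rule used here is due to Hertli [Her14], who showed that without advice the classical Unique-$k$-SAT bound holds in general. His argument was simplified in [SS17]. Slightly better exponents are obtained in [Sch24, JC26], and hard instances in [PST17].

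Preprints from late 2026 refute the Exponential Time Hypothesis by very different algorithms; see [Agg26] for an account. They give sub-exponential time for general $k$-SAT without advice, but do not bound the running time of PPSZ. We do not use them.

## 2 The Running Time of the Decision Problem

A literal is *$D$-implied* by a formula if it follows from at most $D$ of its clauses. We analyze the following procedure.

> **Algorithm 1 (PPSZ with subset advice [AGR25]).**
>
> **Input:** a $k$-CNF formula $\phi$, advice on $S$, and integers $D,T\ge1$.
>
> Perform $T$ independent rounds of the following steps, all with the same advice.
>
> 1. Give the variables of $S$ their advised values.
> 2. Visit the other variables in uniformly random order. If the current restricted formula $D$-implies a value for the visited variable, assign that value (the variable is *forced*). Otherwise assign a uniform bit (it is *guessed*).
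> 3. If the resulting assignment satisfies $\phi$, return it.
>
> If every round fails, answer "unsatisfiable".

The bounds are expressed through
$$f_r(z)=\big(r+(1-r)z\big)^{k-1}\quad(0\le r\le1),\qquad \theta=\frac{k-2}{k-1}.$$
Let $R_k(r)$ be the least nonnegative fixed point of $f_r$, and let $R_k=\int_0^1R_k(r)\,dr$. The classical bound for PPSZ has base $c_k=2^{1-R_k+o(1)}$.

Define
$$\rho_0(r)=f_r(0)=r^{k-1},\qquad \rho_{d+1}(r)=f_r(\rho_d(r)).$$
Since $f_r$ is a continuous nondecreasing map of $[0,1]$ to itself, $\rho_d(r)$ increases to $R_k(r)$.

For $0<r<1$, the function $f_r$ is strictly convex, with $f_r(0)>0$, $f_r(1)=1$ and $f_r'(1)=(k-1)(1-r)$. It has a fixed point in $[0,1)$ exactly when this slope exceeds 1. Also $f_1\equiv1$. Hence
$$0<R_k(r)<1\ \text{ for } 0<r<\theta,\qquad R_k(r)=1\ \text{ for } \theta\le r\le1. \tag{1}$$

### 2.1 Forcing by Induction

Say that a set $A$ of variables *$s$-refutes* a CNF formula $\psi$ if some set of at most $s$ clauses of $\psi$ has no satisfying assignment that equals 1 on $A$. This property is preserved when $A$ grows. It does not depend on variables absent from $\psi$.

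We use Harris's inequality [Har60]: if the elements of a random set are included independently, and the events $E_1,\dots,E_j$ are preserved when the set grows, then $\Pr[\bigcap_i E_i]\ge\prod_i\Pr[E_i]$.

**Lemma 2.1.** *Let $\psi$ be an unsatisfiable CNF formula with at most $k-1$ negative literals per clause. Let $A$ contain each variable independently with probability $r$. For every $d\ge0$,*
$$\Pr[A\ \ k^d\text{-refutes}\ \psi]\ge\rho_d(r).$$

**Proof.** The all-ones assignment falsifies some clause of $\psi$. This clause has the form $C=\bar u_1\lor\dots\lor\bar u_j$ with $0\le j\le k-1$. With probability $r^j\ge\rho_0(r)$, every $u_i$ lies in $A$, and $C$ alone is a refutation. This proves the case $d=0$.

Assume the lemma for $d$. Each $\psi_i=\psi|_{u_i=0}$ satisfies its hypothesis. Let $E_i$ be the event that $u_i\in A$ or $A$ $k^d$-refutes $\psi_i$. Since $u_i$ is absent from $\psi_i$,
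$$\Pr[E_i]\ge r+(1-r)\rho_d(r).$$
By Harris's inequality, all the $E_i$ hold with probability at least $\rho_{d+1}(r)$.

When they do, take $C$ and, for each $u_i\notin A$, the clauses of $\psi$ from which the refutation of $\psi_i$ came. These are at most $1+(k-1)k^d\le k^{d+1}$ clauses. An assignment that equals 1 on $A$ and satisfies $C$ sets some $u_i\notin A$ to 0. It therefore falsifies one of the clauses taken for $\psi_i$. ∎

### 2.2 PPSZ for $k$-SAT with Subset Advice

We use McDiarmid's inequality [McD89] in the following form. If $F$ is a function of $n$ independent bits, and changing one bit changes $F$ by at most $b$, then $\Pr[F\le\mathbb EF-a]\le e^{-2a^2/(nb^2)}$ for every $a>0$.

**Theorem 2.2 (PPSZ with subset advice [AGR25]).** *Fix $\epsilon\in[0,1]$, and let $D\to\infty$ with $D=o(n/\log n)$. For a suitable $T$, Algorithm 1 decides Unique-$k$-SAT in time $2^{(\gamma+o(1))n}$, where*
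$$\gamma=\int_\epsilon^1\big(1-R_k(r)\big)\,dr.$$
*Its error probability, over the advice and its own coins, is $o(1)$. In particular:*

- *For $0<\epsilon<\theta$, the base of the running time is $c_k\cdot2^{-\epsilon_k}$, where $\epsilon_k=\epsilon-\int_0^\epsilon R_k(r)\,dr$ and $0<\epsilon_k<\epsilon$.*
- *For $\epsilon\ge\theta$, the running time is $2^{o(n)}$.*

**Proof.** The algorithm never errs on an unsatisfiable formula. So let $x^*$ be the unique solution. After negating variables we may assume $x^*=(1,\dots,1)$. Every clause then has a positive literal, so Lemma 2.1 applies to each $\phi|_{x_i=0}$. Put
$$d=\lfloor\log_kD\rfloor,\qquad \gamma_d=\int_\epsilon^1\big(1-\rho_d(r)\big)\,dr.$$
By dominated convergence, $\gamma_d=\gamma+o(1)$.

*Counting guesses.* Draw independent uniform times $t_1,\dots,t_n\in[0,1]$. Let $S=\{x_i:t_i<\epsilon\}$, and visit the other variables by increasing time. This gives the correct joint distribution of advice and order. Let $G$ be the number of guesses in the round where every guess is 1. All forced values in that round agree with $x^*$.

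Condition on $t_i=r\ge\epsilon$. The set $A$ of variables assigned before $x_i$, advice included, contains each other variable independently with probability $r$. If $A$ $D$-refutes $\phi|_{x_i=0}$, then $x_i$ is forced. By Lemma 2.1, $x_i$ is guessed with probability at most $1-\rho_d(r)$. Integrating over $r$ and summing over $i$ gives $\mathbb EG\le\gamma_dn$.

Given $S$, a round finds $x^*$ with probability $p(S)=\mathbb E[2^{-G}\mid S]$. By Jensen's inequality,
$$\mathbb E\log p(S)\ge-\mathbb EG\ge-\gamma_dn. \tag{2}$$

*Reusing the advice.* For every variable $u\notin S$,
$$\frac{p(S\cup\{u\})}{2n}\le p(S)\le p(S\cup\{u\}).$$
The left inequality holds because, with probability at least $1/(2n)$, the variable $u$ is visited first and set to 1. The right one holds because revealing $u$, while keeping the order of the other variables, never turns a forced variable into a guessed one.

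Thus one membership bit of $S$ changes $\log p(S)$ by at most $\log(2n)$. By (2) and McDiarmid's inequality,
$$p(S)\ge2^{-\gamma_dn-n^{2/3}}$$
except with probability at most $\exp(-2n^{1/3}/\log^2(2n))=o(1)$. When this bound holds, $T=\lceil n\,2^{\gamma_dn+n^{2/3}}\rceil$ rounds all fail with probability at most $e^{-n}$.

*Running time.* There are $O(n^k)$ distinct clauses, and any $D$ of them involve at most $kD$ variables. A round therefore takes time $n^{O(D)}=2^{o(n)}$, and the total is $2^{(\gamma+o(1))n}$. Finally, $\gamma=1-R_k-\epsilon_k$, so both particular cases follow from (1). ∎

With $D=1$, the same proof gives the exponent $\gamma_0=1-\epsilon-(1-\epsilon^k)/k$, which is the PPZ exponent of [AGR25, Theorem 2.1]. For $k=3$, the exponent $\gamma$ has a closed form, computed in Appendix A.

**Corollary 2.3 (PPSZ with subset advice for 3-SAT [AGR25]).** *For Unique-3-SAT and $\epsilon<1/2$, the base of the running time is $2^{\frac{\epsilon}{1-\epsilon}+2\ln(2-2\epsilon)-1+o(1)}$. For $\epsilon\ge1/2$, the running time is $2^{o(n)}$.*

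### 2.3 Hardness for PPSZ with Many Solutions

The lifting arguments of [Her14, SS17] use a forcing bound along every satisfying assignment. Subset advice, however, is a random sample only of $x^*$. Another solution survives only if $S$ misses every position where it differs from $x^*$, so the improved forcing bound need not hold along it.

The next theorem shows that the lifted statement itself fails. It plays no part in the proof of Theorem 2.2, and is proved in Appendix A.

**Theorem 2.4 (Uniqueness cannot be dropped).** *For every $k\ge3$ there is $c>0$ such that the following holds for infinitely many $n$. If $|\epsilon-\theta|\le c$ and $D\le cn$, there is a $k$-CNF formula on $n$ variables, with a solution $x^*$, on which Algorithm 1 with advice from $x^*$ finds a satisfying assignment with probability at most $T\,2^{-cn}$. This remains true if $D$-implied literals are assigned as soon as they appear, as in [Her14].*

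By (1), $\gamma\le\max(\theta-\epsilon,0)$. Taking $\epsilon$ just below $\theta$, and then equal to $\theta$, shows that both cases of Theorem 2.2 fail for unrestricted formulas.

## 3 Discussion

The PPSZ bounds with and without advice come from the same lemma, integrated over different intervals. Uniqueness is used only locally, since Lemma 2.1 needs only that $\psi$ has no solution with at most $d$ zeros. Theorem 2.2 therefore also holds for formulas with many solutions, provided the Hamming distance from $x^*$ to the nearest other solution tends to infinity.

Theorem 2.4 concerns $\epsilon$ near $\theta$. We do not know whether Algorithm 1 attains the exponent $\gamma$ on all formulas when $\epsilon$ is small, or when it is close to 1.

## Appendix A. Proofs Deferred from Section 2

### Proof of Corollary 2.3

For $r\le1/2$, the fixed points of $f_r$ are $(r/(1-r))^2$ and 1. Hence, for $\epsilon<1/2$,
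$$\gamma=\int_\epsilon^{1/2}\left(\frac2{1-r}-\frac1{(1-r)^2}\right)dr=2\ln(2-2\epsilon)+\frac{\epsilon}{1-\epsilon}-1.$$
Now apply Theorem 2.2 with $\theta=1/2$. ∎

### Proof of Theorem 2.4

We build a pigeonhole formula in which each pigeon is optional. The algorithm's guesses will switch on too many pigeons, and no small set of clauses will detect this. Leading random guesses into a hard unsatisfiable formula, and taking a closure in an expander, are established techniques; see [AHI05].

**Constants.** Write $f=f_\epsilon$, let $f^L$ be its $L$-fold iterate, and put
$$q=1-f^L(0),\qquad g=f^L(1/4)-f^L(0).$$
First let $\epsilon=\theta$. Then $q>0$, and $q\to0$ as $L\to\infty$ by (1). Also $f(0)=(1-\frac1{k-1})^{k-1}\ge1/4$ and $f(1)=f'(1)=1$. Therefore
$$g\le f^{L+1}(0)-f^L(0)=f(1-q)-(1-q)=O(q^2).$$
So we can fix $L$ and an integer $\lambda$ with
$$\lambda q>2,\qquad \lambda g<10^{-8}. \tag{3}$$
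By continuity, (3) holds for all $\epsilon$ in a closed interval $I\subset(0,1)$ with $\theta$ in its interior.

Let $B$ be the number of non-root nodes in the complete $(k-1)$-ary tree of depth $L$. Fix a small $\tau>0$ with $\max I+\tau\le1$, and then a large integer $K$, so that
$$B\tau+(1-\tau/2)^K\le\frac1{20\lambda B}. \tag{4}$$
All these constants depend only on $k$.

**The formula.** Take $H$ holes and $\lambda H$ pigeons, where $H$ is a large multiple of 40. Each pigeon has $K$ *switch* variables and its own copy of the tree, whose non-root nodes are variables. Thus $n=\lambda H(B+K)$. Assign each leaf an independent uniformly random hole. The clauses express three conditions.

1. Each switch implies the disjunction of the children of its pigeon's root. Each internal non-root node implies the disjunction of its own children.
2. Each node of depth at least two implies its parent.
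3. Two leaves of different pigeons with the same hole are not both 1.

This is a $k$-CNF formula, and $x^*=(0,\dots,0)$ satisfies it. In any solution, a pigeon with a switch equal to 1 has a leaf equal to 1. Hence **at most $H$ pigeons have a switch equal to 1**.

**A typical round.** Let $\epsilon\in I$ and $D\le H/40$. Generate the advice and one round by arrival times, as in Theorem 2.2. Give each variable a coin, to be used if it is guessed. Call $[\epsilon,\epsilon+\tau)$ the *window*.

A pigeon is *regular* if none of its tree variables arrives in the window, but one of its switches arrives there with coin 1. The left side of (4) bounds the probability that a pigeon is irregular.

A leaf is *open* if its path from the root, including the leaf, avoids $S$. Let $N(i)$ be the set of holes of the open leaves of pigeon $i$, and let $N(J)=\bigcup_{i\in J}N(i)$. A set $X$ of holes *traps* $i$ if $\varnothing\ne N(i)\subseteq X$.

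The number of open leaves of a pigeon has probability generating function $f^L$. So $N(i)\ne\varnothing$ with probability $q$, and a fixed set of $H/4$ holes traps $i$ with probability $g$. Different pigeons are independent. With probability $1-2^{-\Omega(H)}$, uniformly over $\epsilon\in I$, the following all hold.

- **(a)** At least $3H/2$ pigeons have $N(i)\ne\varnothing$.
- **(b)** At most $H/(10B)$ pigeons are irregular.
- **(c)** Every set of at most $H/4$ holes traps at most $H/10$ pigeons.

Parts (a) and (b) follow from (3), (4) and McDiarmid's inequality. For (c), it suffices to consider sets of exactly $H/4$ holes. There are at most $2^H$ of them, and each fails with probability at most
$$\binom{\lambda H}{H/10}g^{H/10}\le(10e\lambda g)^{H/10}\le4^{-H}.$$
We show that the round fails whenever (a)–(c) hold.

**The closure.** Start with $X$ equal to the set of holes of all leaves of irregular pigeons. By (b), $|X|\le H/10$. Call a pigeon $i$ *free* if $N(i)\not\subseteq X$. While some nonempty set $J$ of at most $H/20$ free pigeons has $|N(J)\setminus X|\le|J|$, add $N(J)$ to $X$.

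Each step traps at least as many new pigeons as it adds holes. So $|X|$ is always at most $H/10$ plus the number of trapped pigeons. If $|X|\le H/5$ before a step, then $|X|\le H/4$ after it, and (c) gives $|X|\le H/5$ again. The process therefore ends with $|X|\le H/5$.

By (a) and (c), more than $H$ pigeons are now free, and all of them are regular. Every nonempty set $J$ of at most $H/20$ free pigeons has $|N(J)\setminus X|\ge|J|+1$.

An *exit* of a free pigeon is an assignment to its tree that equals 1 exactly on the path to one open leaf whose hole lies outside $X$. By Hall's theorem, any set of at most $H/20$ free pigeons has exits with distinct holes, even if one further hole is forbidden.

**The round fails.** Suppose that the round ends in a solution $y$. By the clauses of type 2, every leaf equal to 1 in $y$ is open. Thus, in $y$, the pigeons that are not free occupy only holes in $X$.

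Just after the advice is assigned, every exit of every free pigeon is consistent with the current partial assignment. Consider any moment at which this is still so. Fix a free pigeon $i$, an exit of $i$, and at most $D$ clauses of the formula. These clauses involve at most $2D\le H/20$ other free pigeons. Modify $y$ as follows:

- give $i$ the chosen exit, and set its unassigned switches to 1;
- give the other free pigeons involved exits whose holes differ from each other and from the hole used by $i$.

The result extends the current partial assignment and satisfies the chosen clauses. Indeed, exits satisfy the clauses of types 1 and 2 whatever the switches are. They use distinct holes outside $X$, while the pigeons that are not free are unchanged and stay inside $X$.

Consequently, no $D$-implied literal contradicts an exit or sets a free pigeon's switch to 0. By regularity, no tree variable of a free pigeon is guessed in the window. By induction, all exits remain consistent throughout the window, regardless of when implied literals are assigned.

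Each free pigeon has a switch that arrives in the window with coin 1. That switch cannot be forced to 0, so it receives the value 1. More than $H$ pigeons therefore have a switch equal to 1 in $y$, a contradiction.

**Conclusion.** One round succeeds with probability $2^{-\Omega(H)}$ over the holes, the advice and the algorithm's randomness. By averaging, some fixed choice of holes achieves the same bound. Since $n=\Theta(H)$, a union bound over the $T$ rounds proves the theorem for a sufficiently small $c>0$. ∎
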